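\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hX}{\hat{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ham}{\mathrm{Ham}}

\begin{document}

\title{Worst-Case Size of a Representation for the Entire Distortion-Perception Tradeoff of a Finite Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under squared error, one estimate carries all the information needed to restore a signal optimally at every level of perceptual quality. We determine how far this fails for finite channels with distortions in $[0,1]$ and a Wasserstein-$1$ perception index. A measurement is compressed once, and every perception level must then be met with excess distortion at most $\eps$. For $n\ge2$ source symbols and $\eps$ below an absolute constant, the worst-case number of bits is $\Theta\big(\log\binom{n+\lceil K\rceil}{n}\big)$, with absolute implied constants. Here $K=\eps^{-1/3}$ for Hamming distortion and total variation, $K=\eps^{-1/2}$ for arbitrary distortion and total variation, and $K=\eps^{-1}$ when the ground metric is arbitrary as well. We also find the dependence on the aspect ratio of the metric. The lower bounds hold for the mutual information of any randomized encoder.
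\end{abstract}

\section{Introduction}

A restored signal should be close to the original, and it should also look like a genuine sample of the source. These two goals conflict \cite{blau}. The \emph{distortion-perception (DP) function} $D(P)$ is the least distortion of an estimator whose output distribution is within distance $P$ of the source distribution.

The preferred value of $P$ depends on the viewer, and it is often chosen after the measurement has been processed. One would therefore like to prepare something small from which every point of the tradeoff can be reached. For mean squared error (MSE) and the Wasserstein-$2$ index, a single signal is enough: optimal estimators for all $P$ can be generated from the minimum-MSE estimate \cite{fmm,zhang}.

Freirich, Weinberger and Meir \cite{fwm} developed the theory for finite alphabets. Starting from the setting of Hamming distortion and total variation (TV) \cite{qian}, they allowed an arbitrary distortion matrix, and then the Wasserstein-$1$ distance of an arbitrary metric. They proved that $D(P)$ is piecewise linear in all these cases. For binary sources they also showed that the whole tradeoff is obtained by mixing estimators prepared in advance, whose number is at most linear in the size of the output alphabet.

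In this paper we ask how far this last conclusion can be extended and improved. We allow any finite source, any randomized summary of the measurement, any decoder, and an excess distortion $\eps$. For distortions in $[0,1]$ and small $\eps$, we determine the worst-case size of the summary up to absolute constants, for every source alphabet size $n$. When $n\ge\eps^{-2}$, the result reads as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Distortion & Perception index & Bits\\
\hline
Hamming & TV & $\Theta(\eps^{-1/3}\log n)$\\
arbitrary & TV & $\Theta(\eps^{-1/2}\log n)$\\
arbitrary & $W_1$, arbitrary metric & $\Theta(\eps^{-1}\log n)$\\
\hline
\end{tabular}
\end{center}

\noindent Any one point of the tradeoff needs only $\log n$ bits. Thus no fixed number of reconstructions can take the role of the minimum-MSE estimate, and each of the two generalizations in \cite{fwm} raises the exponent. In the last two rows, mixing precomputed estimators is optimal up to a constant factor. The first row is attained by an encoder that adapts the stored perception levels to the measurement.

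\section{Preliminaries}

\subsection{The distortion-perception tradeoff}

Let the source $X$ and the measurement $Y$ take values in finite sets $\X$ and $\Y$. Let $d:\X\times\X\to[0,1]$ be a distortion measure, and let $H\le1$ be a metric on $\X$. We write $W$ for the Wasserstein-$1$ distance induced by $H$. By Kantorovich--Rubinstein duality \cite{villani},
\begin{equation}
W(p,q)=\max_{f\ 1\text{-Lipschitz}}\langle f,q-p\rangle. \label{eq:KR}
\end{equation}
The Hamming metric gives the TV distance. The DP function is
\begin{equation}
D(P)=\min_{p_{\hX|Y}}\big\{\EE\, d(X,\hX):W(p_X,p_{\hX})\le P\big\}, \label{eq:DP}
\end{equation}
where $X-Y-\hX$ is a Markov chain. We call $P$ the \emph{level}. The following properties are known.

\begin{theorem}[{\cite{blau}, \cite[Thm.~6]{fwm}}]\label{thm:known}
For every finite channel, $D$ is convex, non-increasing, continuous and piecewise linear on $[0,\infty)$, and it is constant for $P\ge1$.
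\end{theorem}

Logarithms are in base $2$, and $[M]=\{1,\dots,M\}$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript indicates otherwise.

\subsection{Related work}

Serving many distortion-perception pairs with one encoder is the idea behind the \emph{universal representations} of Zhang, Qian, Chen and Khisti \cite{zhang}. Under MSE, they showed that universality costs no rate for scalar Gaussian sources, and that it holds approximately for general sources. See also \cite{fmm,yan} and the survey \cite{overview}. We apply this notion to a noisy measurement, and compare the representation with the DP function of the uncompressed channel. The closest finite-alphabet results are those for binary sources in \cite{qian} and \cite[Thm.~9, Cor.~11]{fwm}. We know of no earlier tight bounds on the size of such a representation.

In channel degrading, the output is quantized so as to preserve mutual information. For fixed $n$, the worst-case loss with $m$ output letters is of order $m^{-2/(n-1)}$ \cite{tal,kartowsky}. Theorem~\ref{thm:fixed} gives the same power law for the DP function. Our main theorem is uniform in $n$, and it is for large $n$ that the three settings separate.

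Some of our tools are classical. Lemma~\ref{lem:knots} builds on the quadratic convergence of chord approximations to convex functions \cite{rote}. Lemma~\ref{lem:order} is an instance of Topkis's lattice argument \cite{topkis}. Proposition~\ref{prop:multiset} parallels the indexing of the regions of a tropical hyperplane arrangement by their coarse types \cite{djs}. We prove all three in the form needed here.

\section{Problem formulation}

A \emph{summary} is a random variable $Z$ on a finite set $\Z$ such that $X-Y-Z$ is a Markov chain. Let $D_Z$ be the function \eqref{eq:DP} with $Z$ in place of $Y$, so that $D_Z\ge D$. We call $Z$ \emph{$\eps$-sufficient} if
\begin{equation}
D_Z(P)\le D(P)+\eps\qquad\text{for all }P\ge0 .
\end{equation}
The encoder and the decoders may depend on the instance $(p_{X,Y},d,H)$, but only the decoders know $P$.

For $\Delta\in[1,\infty]$, define
\begin{equation}
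R_\Delta(n,\eps)=\sup_{(p_{X,Y},d,H)}\ \min_{Z\ \eps\text{-sufficient}}\log|\Z| .
\end{equation}
The supremum is over instances with $|\X|\le n$, any finite $\Y$, and all nonzero values of $H$ in $[1/\Delta,1]$. Thus $\Delta=1$ is the TV setting, and $\Delta=\infty$ allows every metric. Let $R_{\Ham}(n,\eps)$ be the same quantity for Hamming distortion and TV. Clearly $R_{\Ham}\le R_\Delta$ for all $\Delta$.

Our bounds are expressed through
\begin{equation}
B(a,b)=\min\{a,b\}\,\log\Big(1+\frac{\max\{a,b\}}{\min\{a,b\}}\Big).
\end{equation}
This function is non-decreasing in each argument and homogeneous of degree one. Hence scaling an argument by a constant changes it by at most a constant factor. For positive integers,
\begin{equation}
B(a,b)\le\log\binom{a+b}{a}\le3B(a,b). \label{eq:binom}
\end{equation}

We first observe that optimal reconstructions can be stored without recording which one belongs to which level.

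\begin{proposition}\label{prop:multiset}
Let $|\X|\le n$. For any levels $P_1,\dots,P_J$, there is a summary with $|\Z|\le\binom{n+J-1}{J}$ and $D_Z(P_j)=D(P_j)$ for all $j$.
\end{proposition}

\begin{proof}
From $Y$, draw an optimal reconstruction $\hX_j$ for each $P_j$. Let $Z$ be the multiset of these $J$ symbols. The decoder draws $(\hX'_j)_j$ from the conditional law of $(\hX_j)_j$ given $Z$.

Each $\hX'_j$ has the law of $\hX_j$. It is therefore feasible at $P_j$, and $\EE\, d(X,\hX'_j)\ge D(P_j)$. The two tuples are permutations of each other, so $\sum_jd(X,\hX'_j)=\sum_jd(X,\hX_j)$. Taking expectations shows that all $J$ inequalities are equalities.
\end{proof}

\section{Linear programming formulation}

As in \cite{fwm}, we work with the dual of the linear program \eqref{eq:DP}. We view its variables as \emph{prices} on the reconstruction symbols.

\subsection{Prices as certificates}

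Let $\rho_y(x)=\EE[d(X,x)\mid Y=y]$. The next lemma forces every nearly optimal estimator to imitate a given rule.

\begin{lemma}\label{lem:cert}
Let $g:\Y\to\X$ and $P=W(p_X,p_{g(Y)})$. Let $f$ be $\lambda$-Lipschitz with $\EE f(g(Y))-\EE f(X)=\lambda P$. Suppose that $\Gamma:\Y\to[0,\infty)$ satisfies
\[
\rho_y(x)+f(x)\ge\rho_y(g(y))+f(g(y))+\Gamma(y)
\]
whenever $x\ne g(y)$. Then every estimator that is feasible at $P$ obeys
\[
\EE\, d(X,\hX)\ge D(P)+\EE\big[\Gamma(Y)\ind\{\hX\ne g(Y)\}\big].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:KR}, $\EE f(\hX)\le\EE f(X)+\lambda P=\EE f(g(Y))$. Take the expectation of the hypothesis at $x=\hX$, and use $\EE\, d(X,g(Y))\ge D(P)$.
\end{proof}

\subsection{The dual problem for Hamming distortion and TV}

In this subsection, $d$ and $H$ are both Hamming. For a summary $V$ and a price vector $\pi\in[0,\infty)^{\X}$, put
\begin{align*}
w_V(x)&=\Pr[X=x\mid V],\\
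u_V(\pi)&=\max_x\,[w_V(x)-\pi(x)],\\
\Psi_V(\pi,P)&=\EE\,\pi(X)+\EE\, u_V(\pi)+P\max\pi .
\end{align*}
The dual problem, a reduced form of \cite[Eq.~(18)]{fwm}, is
\begin{equation}
1-D_V(P)=\min_{\pi\ge0}\Psi_V(\pi,P). \label{eq:dual}
\end{equation}
Indeed, a feasible estimator has $\EE\pi(\hX)\le\EE\pi(X)+P\max\pi$, which gives ``$\le$''. Conversely, take optimal multipliers $l_A\ge0$ for the constraints $p_{\hX}(A)-p_X(A)\le P$, $A\subseteq\X$. By strong duality, $\pi=\sum_Al_A\ind_A$ attains equality, since $\max\pi\le\sum_Al_A$. It also follows that any optimal estimator and any minimizer satisfy
\begin{equation}
w_V(\hX)-\pi(\hX)=u_V(\pi)\quad\text{almost surely}. \label{eq:slack}
\end{equation}

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

\begin{lemma}\label{lem:order}
Let $P\le P'$, and let $\pi,\pi'$ be minimizers in \eqref{eq:dual} at $P,P'$, respectively. Then $\pi\vee\pi'$ is a minimizer at $P$, and $\pi\wedge\pi'$ is a minimizer at $P'$.
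\end{lemma}

\begin{proof}
The value $u_V(\pi\wedge\pi')$ is the larger of $u_V(\pi)$ and $u_V(\pi')$, while $u_V(\pi\vee\pi')$ is at most the smaller. With $\lambda=\max\pi$ and $\lambda'=\max\pi'$, we also have
\[
P\max\{\lambda,\lambda'\}+P'\min\{\lambda,\lambda'\}\le P\lambda+P'\lambda'.
\]
Hence $\Psi_V(\pi\vee\pi',P)+\Psi_V(\pi\wedge\pi',P')$ is at most the sum of the two minima.
\end{proof}

Fix a finite set $G$ of levels containing $0$, and take $V=Y$. At $P=0$, subtracting a constant from $\pi$ does not change $\Psi_Y$, so some minimizer has a zero entry. Starting from it and taking successive minima, we obtain minimizers $(\pi_P)_{P\in G}$ that are non-increasing in $P$ and all have a zero entry. Therefore
\begin{equation}
u_P\triangleq u_Y(\pi_P)\in[0,1]\ \text{ is non-decreasing in }P. \label{eq:mono}
\end{equation}
Each $u_P$ is a function of $Y$. We now show that, between two levels, little is lost by forgetting those measurements for which $u_P$ hardly moves.

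\begin{lemma}\label{lem:forget}
Let $a<b$ lie in $G$, and let $V$ be a summary with $D_V(a)=D(a)$ and $D_V(b)=D(b)$. Let $\theta\ge0$, and let $F$ be an event determined by $V$ on which $u_b-u_a\le\theta$. Let $V'$ equal $(V,Y)$ on $F$, and $V$ otherwise. Then
\[
D_V(P)\le D_{V'}(P)+\theta(b-a),\qquad P\in[a,b].
\]
\end{lemma}

\begin{proof}
Let $e\in\{a,b\}$. Since $w_V=\EE[w_Y\mid V]$, Jensen's inequality gives $u_V(\pi_e)\le\EE[u_e\mid V]$. Thus $\Psi_V(\pi_e,e)\le1-D(e)=1-D_V(e)$. It follows that $\pi_e$ is also a minimizer for $V$, and that
\begin{equation}
u_V(\pi_e)=\EE[u_e\mid V]. \label{eq:jensen}
\end{equation}
By two applications of Lemma~\ref{lem:order}, $\Psi_V(\cdot,P)$ has a minimizer $\pi$ with $\pi_b\le\pi\le\pi_a$. Define the non-negative vectors
\[
\pi^+=\pi_b\vee(\pi-\theta),\qquad\pi^-=(\pi_b+\theta)\wedge\pi .
\]
We claim that
\begin{equation}
\EE[u_{V'}(\pi^+)\mid V]\le\min\{u_V(\pi_b),\,u_V(\pi)+\theta\}. \label{eq:claim}
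\end{equation}
Outside $F$ this is immediate, because $u_{V'}=u_V$ there. On $F$ we have $u_{V'}(\pi^+)=u_Y(\pi^+)\le u_b$. By \eqref{eq:jensen}, the left side of \eqref{eq:claim} is then at most $u_V(\pi_b)$, and
\[
u_V(\pi_b)\le u_V(\pi_a)+\theta\le u_V(\pi)+\theta .
\]
This proves the claim. Next,
\begin{align*}
u_V(\pi^-)&=\max\{u_V(\pi_b)-\theta,\,u_V(\pi)\},\\
\pi^++\pi^-&=\pi_b+\pi,\\
\max\pi^++\max\pi^-&\le\max\pi_b+\max\pi .
\end{align*}
Together with \eqref{eq:claim}, these relations give
\[
\Psi_{V'}(\pi^+,P)+\Psi_V(\pi^-,P)\le\Psi_V(\pi_b,P)+\Psi_V(\pi,P).
\]
Since $\pi_b$ is a minimizer at $b$ and $\max\pi^-\le\max\pi_b+\theta$,
\[
\Psi_V(\pi^-,P)\ge\Psi_V(\pi_b,P)-\theta(b-P).
\]
Hence $\Psi_{V'}(\pi^+,P)\le\Psi_V(\pi,P)+\theta(b-a)$, and \eqref{eq:dual} completes the proof.
\end{proof}

\section{Main results}

\subsection{The size of a sufficient summary}

Define
\[
K_{\Ham}=\eps^{-1/3},\qquad
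K_\Delta=\min\Big\{\frac1\eps,\sqrt{\frac{\log(2\Delta)}{\eps}}\Big\}.
\]
In particular, $K_1=\eps^{-1/2}$ and $K_\infty=\eps^{-1}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $\eps_0>0$ such that, for all $n\ge2$, $0<\eps\le\eps_0$ and $\Delta\in[1,\infty]$,
\begin{align}
R_{\Ham}(n,\eps)&=\Theta\big(B(n,K_{\Ham})\big),\label{eq:mainH}\\
R_\Delta(n,\eps)&=\Theta\big(B(n,K_\Delta)\big).\label{eq:mainD}
\end{align}
Moreover, each of these classes contains an instance in which $d$ is a metric and every $\eps$-sufficient summary has $I(Y;Z)=\Omega(B(n,K))$, where $K$ is the parameter of the class.
\end{theorem}

The bound on $I(Y;Z)$ shows that variable-length coding cannot improve the order. We have not optimized the constants.

\begin{corollary}\label{cor:recon}
In the setting of Theorem~\ref{thm:main}, let $n\ge K^2$. Suppose that a scheme computes $r$ reconstructions from $Y$, and then meets every level with excess distortion at most $\eps$ by an arbitrary randomized function of them. Then $r=\Omega(K)$ on some instance of the class.
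\end{corollary}

\begin{proof}
The $r$ reconstructions form an $\eps$-sufficient summary with at most $n^r$ values, and $B(n,K)\ge\frac12K\log n$.
\end{proof}

We prove the upper bound in \eqref{eq:mainD} here, and both lower bounds in Section~\ref{sec:lower}. The upper bound in \eqref{eq:mainH} rests on Lemma~\ref{lem:forget} and is proved in the Appendix.

\begin{lemma}\label{lem:knots}
Let $\eps\le1$, and let the nonzero values of $H$ lie in $[1/\Delta,1]$. There are $O(K_\Delta)$ levels, including $0$ and $1$, such that the linear interpolation of $D$ at these levels is at most $D+\eps$ on $[0,1]$.
\end{lemma}

\begin{proof}
Placing a level each time $D$ drops by $\eps$ uses $O(1/\eps)$ levels. We may therefore assume that $\log(2\Delta)\le1/\eps$.

An estimator that is feasible at $P$ has TV distance at most $\Delta P$ from $p_X$. By a maximal coupling, it can be given the law $p_X$ by changing it with probability at most $\Delta P$. Thus $D(0)\le D(P)+\Delta P$, and by convexity $D$ is $\Delta$-Lipschitz.

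Consider an interval of length $a$ on which the slope of $D$ varies by at most $b$, and let $j=\lfloor\sqrt{ab/\eps}\rfloor+1$. Cut the interval into $j$ equal parts, and also cut it where the slope passes $j-1$ equally spaced values. This gives at most $2j$ pieces. On each piece, the chord error is at most $(a/j)(b/j)\le\eps$.

Let $t=\lceil\log\Delta\rceil$. Apply this procedure to $[0,2^{-t}]$, where $ab\le1$, and to $[2^{-i},2^{1-i}]$ for $1\le i\le t$. On the latter interval, convexity gives $ab\le2\big(D(2^{-i-1})-D(2^{-i})\big)$. The products $ab$ thus sum to at most $3$. By the Cauchy--Schwarz inequality, the number of pieces is at most
\[
2\sqrt{3(t+1)/\eps}+2(t+1)=O(K_\Delta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{eq:mainD}]
Apply Proposition~\ref{prop:multiset} to the levels of Lemma~\ref{lem:knots}. The function $D_Z$ is convex, so it lies below the interpolation, and $Z$ is $\eps$-sufficient. Its size is bounded by \eqref{eq:binom}.
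\end{proof}

Lemma~\ref{lem:knots} also says that mixing $O(K_\Delta)$ optimal estimators is enough. Corollary~\ref{cor:recon} is therefore tight for every $\Delta$.

\subsection{Channels that require large summaries}\label{sec:lower}

In our channels, the optimal reconstruction climbs through $k$ positions as the perception constraint tightens. The measurement specifies when each step is taken, and which label is used at each position. A sufficient summary must retain a constant fraction of this information.

Fix positive integers $k,L,M$ and $N\in\{k,2k\}$. The alphabet $\X$ contains $A=\{0,\dots,N\}\times[M]$. We call the two coordinates \emph{position} and \emph{label}, and we assign position $0$ to any symbols outside $A$. For distinct symbols at positions $i$ and $i'$, let
\begin{equation}
H=2^{-\eta\min\{i,i',k\}} . \label{eq:H}
\end{equation}
For $\eta\ge0$, this is an ultrametric with nonzero values in $[2^{-\eta k},1]$. For $\eta=0$ it is the Hamming metric.

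A \emph{type} is a tuple $T=(U,\tau_1,\dots,\tau_k,\alpha_0,\dots,\alpha_N)$ of independent variables. The \emph{offset} $U$ is an integer. The time $\tau_r$ is uniform on the $r$-th \emph{window} $\{(r-1)L+1,\dots,rL\}$, and the label $\alpha_i$ is uniform on $[M]$. For $\ell\in[kL]$, let $r(\ell)=|\{r:\tau_r\le\ell\}|$.

\begin{lemma}\label{lem:ladder}
Assume one of the following:
\begin{enumerate}
\item[(i)] $\eta=0$ and $\gamma=1/(8k^2L)$;
\item[(ii)] $\eta\in[1/k,1]$, $N=2k$ and $\gamma=\eta/(64kL)$.
\end{enumerate}
Then there are a finitely supported law of $U$, a distribution $\mu$ on $A$, non-decreasing costs $c_T:\{0,\dots,N\}\to[0,1]$ with $c_T(0)=0$, and non-random prices $f_\ell:\{0,\dots,N\}\to[0,1]$, such that the following hold for all $\ell\in[kL]$.
\begin{enumerate}
\item[(a)] The function $c_T+f_\ell$ has a minimizer $i_\ell$, and its value at every other position is larger by at least $\gamma$.
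\item[(b)] Let $q_\ell$ be the law of $x_\ell(T)=(i_\ell,\alpha_{i_\ell})$. As a function on $\X$, $f_\ell$ is $\lambda_\ell$-Lipschitz for some $\lambda_\ell$ with $\langle f_\ell,q_\ell-\mu\rangle=\lambda_\ell W(\mu,q_\ell)$.
\item[(c)] The event $0\le U\le N-k$ has probability at least $\frac{N-k+1}{N+k+1}$, and on this event $i_\ell=U+r(\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $U$ be uniform on $\{-k,\dots,N\}$, and let $\beta=1/(4k^2L)$. Put $\varphi_r=\tau_r-\frac12$ for $r\in[k]$, $\varphi_r=0$ for $r\le0$, and $\varphi_r=kL+1$ for $r>k$. Define
\[
c_T(i)=\beta\sum_{j=1}^i\varphi_{j-U},\qquad f_\ell(i)=\beta\ell(N-i).
\]
Both take values in $[0,1]$. From position $j-1$ to position $j$, their sum changes by $\beta(\varphi_{j-U}-\ell)$. This is at most $-\beta/2$ if $j\le U+r(\ell)$, and at least $\beta/2$ otherwise. Hence $i_\ell$ is $U+r(\ell)$ clipped to $[0,N]$, which proves (a) and (c).

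Let $\mu$ be the law of $U+k$ clipped to $[0,N]$, paired with an independent uniform label. Under both $q_\ell$ and $\mu$, the label is uniform given the position, and each position $0<i<N$ has probability $1/(N+k+1)$. Since $r(\ell)\le k$, the difference $q_\ell-\mu$ is non-negative at position $0$ and non-positive at position $N$. So (b) holds with $\lambda_\ell=\beta\ell N$.

(ii) Let $U=0$, and let $\mu$ be a point mass at position $N$. Put $h_i=2^{-\eta i}$ for $i\le k$, and $h_i=0$ for $i>k$. For real $t$, let $\lambda_t=2^{\eta t/L}/(4\eta k)$. Define
\[
v_r=\lambda_{\tau_r-1/2}\,(h_{r-1}-h_r),\qquad f_\ell(i)=\min\{1,\lambda_\ell h_i\}.
\]
Set $c_T(i)=v_1+\dots+v_i$ for $i\le k$, and $c_T(i)=1$ for $i>k$. Since $\eta/2\le2^\eta-1\le\eta$, we have $\frac1{16k}\le v_r\le\frac1{4k}$. In particular, $c_T(k)\le\frac14$.

For $r\in[k]$, the function $c_T(i)+\lambda_\ell h_i$ changes from $i=r-1$ to $i=r$ by
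\[
v_r\big(1-2^{\eta(\ell-\tau_r+1/2)/L}\big).
\]
This is negative exactly when $r\le r(\ell)$. Its absolute value is at least $v_r(1-2^{-\eta/(2L)})\ge v_r\eta/(4L)\ge\gamma$. Further, $\ell\le(r(\ell)+1)L$ and $\eta k\ge1$ give $\lambda_\ell h_{r(\ell)}\le\frac12$. So the price at $r(\ell)$ is not truncated, and $c_T+f_\ell\le\frac34$ there. At every position with a truncated price, and at every $i>k$, we have $c_T+f_\ell\ge1$. This proves (a) and (c) with $i_\ell=r(\ell)$.

The function $h$ is $1$-Lipschitz for \eqref{eq:H}, so $f_\ell$ is $\lambda_\ell$-Lipschitz. Finally, $W(\mu,q_\ell)=\EE h_{r(\ell)}$ and $\langle f_\ell,q_\ell-\mu\rangle=\lambda_\ell\EE h_{r(\ell)}$, which is (b).
\end{proof}

The costs must now be realized by posterior distributions. Under Hamming distortion, each position needs its own share of the posterior mass, and this shrinks the costs by a factor of order $k$. A general distortion avoids this loss.

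\begin{lemma}\label{lem:real}
In the setting of Lemma~\ref{lem:ladder}, there are distributions $\nu_T$ on $\X$ whose risks $\rho_T(x)=\sum_{x'}\nu_T(x')d(x',x)$ satisfy
\begin{align}
\rho_T(i,\alpha_i)&=\rho_T(0,\alpha_0)+\delta c_T(i),\label{eq:risk1}\\
\rho_T(x)&\ge\rho_T(i,\alpha_i)+\delta\gamma\label{eq:risk2}
\end{align}
for every position $i$ and every $x\ne(i,\alpha_i)$ at that position. This can be done in either of two ways:
\begin{enumerate}
\item[(H)] $\X=A$, $d$ is Hamming, and $\delta=1/(8k)$;
\item[(G)] $|\X|=(N+1)(M+4)$, $d$ is a metric with nonzero values in $[\frac12,1]$, and $\delta=1/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
(H) Give $(i,\alpha_i)$ the mass $\delta(2-c_T(i))$. These masses sum to at most $2\delta(N+1)<1$. Spread the remaining mass uniformly over all of $A$. Both claims follow from $\rho_T=1-\nu_T$.

(G) Add four \emph{markers} of index $j$ for each $j\in[N+1]$. Let $d$ equal $\frac12$ between distinct symbols of $A$, and $1$ between distinct markers. Between a marker of index $j$ and a symbol $(i,\alpha)\in A$, let $d=\frac12+\frac18\ind\{i\ge j\}$. All nonzero values lie in $[\frac12,1]$, so $d$ is a metric.

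Set $c_T(N+1)=1$. Let $\nu_T$ give mass $(c_T(j)-c_T(j-1))/8$ to each marker of index $j$, and mass $1/(2N+2)$ to each $(i,\alpha_i)$. The markers then have total mass $\frac12$, and
\[
\rho_T(i,\alpha)=\frac12+\frac{c_T(i)}{16}-\frac{\ind\{\alpha=\alpha_i\}}{4(N+1)} .
\]
Every marker has mass at most $\frac18$, so its risk is at least $\frac38+\frac14=\frac58$. Both claims follow, since $(N+1)\gamma\le1$.
\end{proof}

One obstacle remains. The source law is the average of the posteriors, whereas Lemma~\ref{lem:ladder} compares $q_\ell$ with $\mu$. We correct this with auxiliary outputs. Let $\bar\nu=\EE\nu_T$, and define the channel as follows.
\begin{itemize}
\item With probability $\frac15$, the output is a type $T$, and $X\sim\nu_T$.
\item With probability $\frac45$, the output is a symbol $\xi\sim\bar\nu$. In this case $X=\xi$ with probability $\frac34$, and $X\sim\mu$ otherwise.
\end{itemize}
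Then $p_X=\frac45\bar\nu+\frac15\mu$. Let $\Ev$ be the event that $Y$ is a type with $0\le U\le N-k$.

\begin{proposition}\label{prop:hard}
For this channel, every $\eps$-sufficient summary $Z$ admits decoders $\hX_\ell$, $\ell\in[kL]$, with
\begin{equation}
\Pr[\hX_\ell\ne x_\ell(T)\mid\Ev]\le\frac{\eps}{\delta\gamma\Pr[\Ev]} . \label{eq:err}
\end{equation}
Suppose also that $N=2k$ or $k=1$, that $LM\ge2$, and that $\eps\le\delta\gamma/(150L)$. Then
\begin{equation}
I(Y;Z)\ge\frac{k}{40}\log(LM). \label{eq:info}
\end{equation}
\end{proposition}

\begin{proof}
Let $g_\ell$ map a type $T$ to $x_\ell(T)$, and an auxiliary output $\xi$ to $\xi$. Then $p_{g_\ell(Y)}-p_X=(q_\ell-\mu)/5$. By \eqref{eq:KR} and Lemma~\ref{lem:ladder}(b), the prices $f=\delta f_\ell$ meet the first condition of Lemma~\ref{lem:cert} at the level $P_\ell=W(\mu,q_\ell)/5$.

On types, the second condition holds with $\Gamma=\delta\gamma$, by Lemma~\ref{lem:ladder}(a), \eqref{eq:risk1} and \eqref{eq:risk2}. On an auxiliary output $\xi$, it holds with $\Gamma=0$: the risk of $\xi$ is at most $\frac14$, every other risk is at least $\frac38$, and $0\le f\le\frac18$. Applying Lemma~\ref{lem:cert} to the decoder that attains $D_Z(P_\ell)$ gives \eqref{eq:err}.

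Under the further assumptions, $\Pr[\Ev]\ge\frac1{15}$. Given $\Ev$ and $U$, the pairs $\omega_r=(\tau_r,\alpha_{U+r})$, $r\in[k]$, are independent, and each is uniform on $LM$ values. Suppose that all $L$ decoders of window $r$ are correct. Then $\tau_r$ is the first $\ell$ in the window for which $\hX_\ell$ has position $U+r$, and the label of that symbol is $\alpha_{U+r}$.

By \eqref{eq:err} and a union bound, $\omega_r$ is thus recovered from $(Z,U)$ with error probability at most $0.1$, given $\Ev$. The binary entropy of $0.1$ is less than $\frac12$, so Fano's inequality \cite{cover} gives $I(\omega_r;Z\mid U,\Ev)\ge0.4\log(LM)$. By the chain rule and independence,
\[
I(Y;Z)\ge\Pr[\Ev]\sum_{r=1}^kI(\omega_r;Z\mid U,\Ev),
\]
and \eqref{eq:info} follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Let $K$ be the parameter of the class, and put $K'=2^{-18}K$ and $n'=n/15$. Since $K\ge\eps^{-1/3}$, we can choose $\eps_0$ so that $K'\ge4$. Take $N=2k$, and suppose that
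\begin{equation}
kM\le n',\qquad kL^2\le K',\qquad LM\ge2 . \label{eq:param}
\end{equation}
Then $|\X|\le15kM\le n$. We check that $\eps\le\delta\gamma/(150L)$ in each class.
\begin{itemize}
\item For Hamming distortion and TV, use (i) and (H). The condition is $9600k^3L^2\eps\le1$, which holds since $K^3=1/\eps$.
\item For $\Delta<2$, use (i) and (G). The condition is $19200k^2L^2\eps\le1$, which holds since $K^2\le2/\eps$.
\item For $\Delta\ge2$, use (ii) and (G) with $\eta=\min\{1,(\log\Delta)/k\}$, so that $2^{-\eta k}\ge1/\Delta$. The condition is $153600kL^2\eps\le\eta$. If $\eta=1$, it follows from $K\le1/\eps$. Otherwise it follows from $K^2\le2(\log\Delta)/\eps$.
\end{itemize}
Thus \eqref{eq:param} implies \eqref{eq:info} for an instance of the class.

If $n\ge60$, let $z=\min\{n',K'\}\ge4$, and choose
\[
k=\lfloor z/4\rfloor,\quad M=\lfloor n'/k\rfloor,\quad L=\big\lfloor\sqrt{K'/k}\big\rfloor .
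\]
Then \eqref{eq:param} holds, $k\ge z/8$, $M\ge2n'/z$ and $L^2\ge K'/z$. Hence $(LM)^2\ge2\max\{n',K'\}/z$, and
\[
k\log(LM)\ge B(n',K')/16=\Omega(B(n,K)).
\]

If $n<60$, use (i) and (H) with $k=N=M=1$ and $L=\lfloor\sqrt{K'}\rfloor\ge2$. This instance has a binary source and belongs to every class. The condition $9600L^2\eps\le1$ holds since $K\le1/\eps$. Now \eqref{eq:info} gives $I(Y;Z)=\Omega(\log K)=\Omega(B(n,K))$.
\end{proof}

\subsection{Sources with a fixed alphabet}

For a fixed alphabet and a bounded aspect ratio, the same constructions give the exact leading term.

\begin{theorem}\label{thm:fixed}
Fix $n\ge2$ and $1\le\Delta<\infty$. As $\eps\to0$, both $R_{\Ham}(n,\eps)$ and $R_\Delta(n,\eps)$ equal
\[
\frac{n-1}{2}\log\frac1\eps+O_{n,\Delta}(1).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:multiset} and Lemma~\ref{lem:knots} give $|\Z|\le(J+1)^{n-1}$ with $J=O_\Delta(\eps^{-1/2})$.

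For the converse, use (i) and (H) with $k=N=n-1$, $M=1$ and $L=\lfloor(1920k^5\eps)^{-1/2}\rfloor$. Here $\Pr[\Ev]\ge1/(15k)$, and $U=0$ on $\Ev$. By \eqref{eq:err}, the probability given $\Ev$ that any of the $kL$ decoders errs is at most $960k^5L^2\eps\le\frac12$. Hence $(\tau_1,\dots,\tau_k)$, which is uniform on $L^k$ values, can be guessed from $Z$ with probability at least $\frac12$. This requires $|\Z|\ge L^k/2$.
\end{proof}

\begin{remark}
For TV, the function $D_Z$ is $1$-Lipschitz, by the proof of Lemma~\ref{lem:knots}. Allowing the decoders to exceed the perception level by $\eps$ as well therefore leaves the orders of $R_{\Ham}$ and $R_1$ unchanged.
\end{remark}

\begin{remark}
We have not determined the order for Hamming distortion combined with an arbitrary metric. Using (ii) with $\eta=1$ and (H) gives the lower bound $\Omega(B(n,\eps^{-1/2}))$, while \eqref{eq:mainD} gives the upper bound $O(B(n,\eps^{-1}))$.
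\end{remark}

\appendix

Here we prove the upper bound in \eqref{eq:mainH}, which completes the proof of Theorem~\ref{thm:main}. Throughout, $d$ and $H$ are Hamming. The encoder combines two effects. Where $u_P$ is large, the optimal symbol has a large posterior probability, so few distinct symbols occur. Where $u_P$ is small, it has little room to move, so Lemma~\ref{lem:forget} lets us skip most levels.

\subsection{The encoder}

Let $J$ be the least power of two with $J^3\ge2/\eps$, and let $s^*=2\log J$. For $0\le s\le s^*$, let $G_s$ be the set of multiples of $1/(J4^s)$ in $[0,1]$. A \emph{cell of depth $s$} is a closed interval between consecutive points of $G_s$. Each cell of depth $s<s^*$ has four children. Put $G=G_{s^*}$, which has $J^5+1$ points, and take $\pi_P$ and $u_P$ as in \eqref{eq:mono}.

Given $Y$, call a cell $[a,b]$ of depth $s$ \emph{active} if
\[
u_b-u_a>\theta_s\triangleq2^s/J^2 .
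\]
The parent of an active cell is active. No cell of depth $s^*$ is active, since $\theta_{s^*}=1$. Call a level \emph{required} if it lies in $G_0$ or is an endpoint of a child of an active cell.

Let $\kappa$ be the largest power of two not exceeding $\min\{n,J\}$, and let $m$ range over $1,2,4,\dots,\kappa$. For $m<\kappa$, \emph{band $m$} consists of the levels $P\in G$ with $\frac1{2m}<u_P\le\frac1m$. Band $\kappa$ consists of those with $u_P\le\frac1\kappa$. By \eqref{eq:mono}, the bands partition $G$ into runs of consecutive points. Put
\[
s_m=2\log(J/m),\qquad\Lambda_m=J4^{s_m}=m(J/m)^5,
\]
so that $\Lambda_m$ is the number of cells of depth $s_m$.

Let $\Ac_m$ be the set of active cells $[a,b]$ of depth at least $s_m$ with $u_a\le1/m$. Let $S_m$ consist of the levels in band $m$ that lie in $G_{s_m}$ or are endpoints of children of cells in $\Ac_m$. Put $S=\bigcup_mS_m$.

Every required level belongs to $S$. Indeed, a required level $P$ in band $m$ that is not in $G_{s_m}$ comes from an active cell $[a,b]$ of depth at least $s_m$, and this cell has $u_a\le u_P\le1/m$.

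From $Y$, draw an optimal reconstruction $\hX_P$ for each $P\in G$. The summary $Z$ records, for every $m$, the set $S_m$ and the multiset $\{\hX_P:P\in S_m\}$.

\subsection{The summary is $\eps$-sufficient}

By Theorem~\ref{thm:known}, it is enough to consider a level $P_0\in[0,1]$. Choose nested cells $C_0\supset C_1\supset\dots\supset C_{s^*}$ containing $P_0$, where $C_s$ has depth $s$. Let $\sigma$ be the largest $s$ such that all endpoints of $C_0,\dots,C_s$ lie in $S$. It is well defined since $G_0\subseteq S$, and it is a function of $Z$. The cell $C_\sigma$ is not active, since otherwise $\sigma<s^*$ and the endpoints of $C_{\sigma+1}$ would be required.

Let $V_s$ equal $(Z,Y)$ if $\sigma<s$, and $Z$ otherwise. Then $V_0=Z$ and $D_{V_{s^*+1}}=D$. We claim that, for $0\le s\le s^*$,
\begin{equation}
D_{V_s}(e)=D(e)\quad\text{for each endpoint $e$ of $C_s$}. \label{eq:ends}
\end{equation}
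To see this, draw $(\hX'_P)_{P\in G}$ from the conditional law of $(\hX_P)_{P\in G}$ given $V_s$. The two families have the same joint law with $V_s$. Their restrictions to $S$ are therefore permutations of each other, and
\begin{align*}
\sum_{P\in S}w_Y(\hX'_P)&=\sum_{P\in S}w_Y(\hX_P),\\
\EE\sum_{P\in S}\pi_P(\hX'_P)&=\EE\sum_{P\in S}\pi_P(\hX_P).
\end{align*}
With \eqref{eq:slack}, these identities give
\[
\EE\sum_{P\in S}\big[u_P-w_Y(\hX'_P)+\pi_P(\hX'_P)\big]=0 .
\]
Every bracket is non-negative, so every bracket vanishes almost surely. If $\sigma\ge s$, then $e\in S$, and hence
\[
w_Y(\hX'_e)=u_e+\pi_e(\hX'_e).
\]
If $\sigma<s$, then $V_s$ contains $Y$, and the same identity follows directly from \eqref{eq:slack}. Since $\hX'_e$ has the law of $\hX_e$, it is feasible at $e$, and
\[
\EE\, w_Y(\hX'_e)=\EE\, u_e+\EE\,\pi_e(\hX_e)=1-D(e).
\]
This proves \eqref{eq:ends}.

Now apply Lemma~\ref{lem:forget} on $C_s$, with $V=V_s$, $F=\{\sigma=s\}$ and $\theta=\theta_s$. Then $V'=V_{s+1}$. Summing over $s$,
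\[
D_Z(P_0)-D(P_0)\le\sum_{s=0}^{s^*}\frac{\theta_s}{J4^s}\le\frac2{J^3}\le\eps .
\]

\subsection{The size of the summary}

Fix $m$, and consider the cells of $\Ac_m$ of a given depth $s$. On all of them except possibly the rightmost, $u_P$ stays in $[0,1/m]$. It increases by more than $\theta_s$ across each one. The number of these cells is therefore at most
\[
1+\frac{1}{m\theta_s}=1+m2^{s_m-s}.
\]
There are $s^*-s_m=2\log m$ possible depths, so $|\Ac_m|\le2\log m+2m\le4m$. Each cell contributes at most five levels, and hence
\[
|S_m|\le\Lambda_m+1+20m\le22\Lambda_m .
\]

The multiset of band $m$ contains at most $22m$ distinct symbols. For $m<\kappa$, this follows from \eqref{eq:slack}, because each of its symbols has $w_Y(\hX_P)\ge u_P>1/(2m)$. For $m=\kappa$, either $\kappa=J$ and $|S_\kappa|\le22\kappa$, or else $n<2\kappa$.

The part of $Z$ that belongs to band $m$ is determined by the following data.
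\begin{enumerate}
\item The two ends of the band, which take $O(\log J)$ bits.
\item The set $\Ac_m$. Every member of depth greater than $s_m$ has its parent in $\Ac_m$. It is thus enough to list the members of depth $s_m$, and to say for each member which of its children are members. This takes $\log\binom{\Lambda_m+4m}{4m}+O(m)$ bits.
\item The set of distinct symbols, for which there are at most $\binom{n+22m}{22m}$ choices.
\item Their multiplicities, for which there are at most $\binom{22\Lambda_m+22m}{22m}$ choices.
\end{enumerate}

Let $Q=\max\{n,J\}$. We have $\Lambda_m/m=(J/m)^5$ and $\log J\le m\log(2J/m)$. By \eqref{eq:binom}, each of the four items therefore takes $O(m\log(2Q/m))$ bits. Summing over $m=\kappa2^{-j}$ gives
\begin{align*}
\log|\Z|&=O\Big(\sum_{j\ge0}\kappa2^{-j}\big(j+\log(2Q/\kappa)\big)\Big)\\
&=O\big(\kappa\log(2Q/\kappa)\big)=O\big(B(n,J)\big).
\end{align*}
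Since $J=O(\eps^{-1/3})$, this is $O(B(n,K_{\Ham}))$, as required. \hfill$\square$

\end{document}
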